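# THE PRICE OF AN UNKNOWN LIPSCHITZ MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on the cube $\mathcal D=[-1,1]^m$ with a known Lipschitz matrix $L$ can be optimized and approximated to accuracy $\epsilon$ from $N$ samples, where $N$ is the $\epsilon$-covering number of $L\mathcal D$. Placing these samples requires $L$, which is rarely available. We determine the cost of not knowing it. For global optimization the number of samples is multiplied by $3^m$, the number of faces of the cube, up to factors polynomial in $m$. If accuracy $\kappa\epsilon$ is acceptable, the multiplier is $(2+1/\kappa)^m$. The same multiplier governs, up to a further factor $\log N$, the size of a single design that is space filling for every Lipschitz matrix. Uniform approximation needs at most $C^mN$ samples, with no logarithmic loss and no assumption on $L$ or on differentiability. Integration needs only polynomially more samples than $N$. The proofs combine a sampling inequality for the faces of the cube, a design made from random lattices, and a method for learning the metric from polylogarithmically many additional function values.

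**Key words.** Lipschitz matrix, information based complexity, design of computer experiments, global optimization, ridge function, random lattice

**AMS subject classifications.** 41A63, 52C17, 62K05, 68Q25

## 1. Introduction

Sampling a function of many parameters is affordable only if the function has some structure. One common structure is anisotropy: the output responds strongly to some combinations of the inputs and weakly to others. Hokanson and Constantine [10] encode this with a *Lipschitz matrix* $L\in\mathbb R^{m\times m}$. Writing $\|v\|_L:=\|Lv\|_2$, they consider the class

$$\mathcal L(\mathcal D,L):=\{f:\mathcal D\to\mathbb R:\ |f(x)-f(y)|\le\|x-y\|_L\ \ \forall x,y\in\mathcal D\}.$$

They show that approximation and optimization to accuracy $\epsilon$ on this class take $N_\epsilon(L\mathcal D)$ samples. This is the least number of closed Euclidean $\epsilon$-balls that are centered in $L\mathcal D$ and cover it. The same number suffices for integration. When the singular values of $L$ decay, it is far smaller than the number given by the scalar Lipschitz constant.

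These results assume that $L$ is known before sampling begins, whereas in practice it must be inferred from the samples. Two obstacles are identified in [10, subsecs. 2.3 and 5.3]. Finitely many function values are consistent with spurious rank-one matrices, and sampling guided by an estimated matrix can miss the regions that would correct the estimate. We ask how much of the gain survives when $L$ is unknown.

Throughout, $\mathcal D=[-1,1]^m$. For $N\ge2$, consider all functions that would cost at most $N$ samples if their Lipschitz matrix were revealed:

$$\mathcal F_N:=\bigcup\{\mathcal L(\mathcal D,L):\ N_\epsilon(L\mathcal D)\le N\}.$$

An algorithm may be randomized and may choose its points in $\mathcal D$ adaptively. It sees exact function values, and it must succeed with probability at least $2/3$ on each $f\in\mathcal F_N$. For $\kappa\ge1$ we define the least numbers of evaluations for three tasks:

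- $n_{\rm opt}(N,\kappa)$, to return a point $\hat x\in\mathcal D$ with $f(\hat x)\ge\max f-\kappa\epsilon$;
- $n_{\rm app}(N,\kappa)$, to return a function $\hat f$ with $\|f-\hat f\|_\infty\le\kappa\epsilon$;
- $n_{\rm int}(N)$, to return the mean of $f$ over $\mathcal D$ to within $\epsilon$.

By scaling, these numbers do not depend on $\epsilon$.

As an example, take the ridge functions $\max\{0,s^\top x-m+1\}$ with $s\in\{\pm1\}^m$. Each has a rank-one Lipschitz matrix with covering number $\lceil m/\epsilon\rceil$. They are nonzero in disjoint corners of the cube, so an algorithm that does not know $s$ must search through about $2^m$ corners. This phenomenon is known from the work of Doerr and Mayer [6]. It leaves open whether the loss for general matrices is bounded independently of $N$, and if so how large it is.

Our main result answers both questions. Here and below $C$ denotes an absolute constant whose value may change, and $N_0=(2\kappa m)^{Cm}$. For optimization we prove

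$$\frac{(2+1/\kappa)^m}{C\kappa^2m^4}\,N\ \le\ n_{\rm opt}(N,\kappa)\ \le\ 2\,(2+1/\kappa)^m\,N. \tag{1.1}$$

The upper bound holds for every $N$. The lower bound holds for $N\ge N_0$, even if each evaluation also returns derivatives. At equal accuracy, $\kappa=1$, the price of an unknown Lipschitz matrix is thus $3^m$ up to polynomial factors. The algorithm attaining it is a random search in which each coordinate is $-1$, $+1$, or uniform, with probability $1/3$ each.

The same lower bound holds for approximation, and we prove

$$n_{\rm app}(N,\kappa)\le(2m)^C\big(\sqrt2+\sqrt{5/\kappa}\big)^{2m}N\quad\text{for every }N, \tag{1.2}$$

$$n_{\rm app}(N,\kappa)\le Cm^2\,(2+2/\kappa)^m\,N\log N\quad\text{for }N\ge N_0. \tag{1.3}$$

By (1.2), the convergence rate for a known matrix is attained for an unknown one without even a logarithmic loss. For integration the exponential factor disappears:

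$$n_{\rm int}(N)\le CmN+(2m)^C\log^3N. \tag{1.4}$$

None of our algorithms is given $\epsilon$, so each competes with the best Lipschitz matrix of $f$ for the budget at hand. For a sense of scale, the volume reductions reported in the revised version of [10] are about $10^5$ for a six-dimensional circuit model and $3\cdot10^8$ for a ten-dimensional wing model. In comparison, $3^6=729$ and $3^{10}\approx6\cdot10^4$.

The closest earlier work concerns exact ridge functions $g(Ax)$ with $A$ unknown. The recovery algorithms in [5, 8, 21] need a differentiable profile, together with a sign condition on $A$ or a nondegeneracy condition on the gradients. Without such conditions, uniform recovery is exponentially hard in $m$ on the ball [13] and on the cube [6]. For one ridge direction on the cube, [6] gives a lower bound of order $e^{m/8}$ and, for profiles smoother than Lipschitz, an algorithm with overhead of order $2^m$. Random embeddings address optimization with exact low-dimensional structure [4]. Our results allow every rank and every pattern of singular values.

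Unknown anisotropy has also been studied in other forms. Universal sampling recovery [1, 20] and maximum projection designs [11] treat anisotropy aligned with the coordinate axes. A metric is learned from estimated gradients in online regression [12]. In Gaussian white noise, an unknown orientation costs a logarithm in pointwise estimation [18].

In section 2 we show that the data on any design can be interpolated almost as accurately as if $L$ were known. Section 3 proves two inequalities for the faces of the cube, and section 4 turns them into designs that do not depend on $L$. Section 5 proves (1.1)–(1.4).

We write $B_L(x,r)=\{y:\|y-x\|_L\le r\}$ and $d_L(x,X)=\min_{z\in X}\|x-z\|_L$. We also set $\omega:=\max_{x\in\mathcal D}\|x\|_L$. Since $L\mathcal D$ contains a segment of length $2\omega$,

$$\omega\le\epsilon\,N_\epsilon(L\mathcal D). \tag{1.5}$$

## 2. Estimating the Metric From Data

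A metric that merely fits the data can be much larger than $\|\cdot\|_L$ in some directions. Points that are close in the true metric are then treated as far apart. We avoid this by building the metric from below, enlarging it only by linear functionals obtained from averaged gradients of $f$. The cost does not depend on the size of the design.

**Theorem 2.1.** *Let $\alpha>1$, $R\ge2$, and $\tau=(\alpha+1)/(\alpha-1)$. There is a randomized procedure that, given $\alpha$, $R$, and the values of $f$ on a nonempty finite set $X\subset\mathcal D$, evaluates $f$ at no more than*

$$(m\alpha\tau)^C\,\tau^m\log^3R$$

*further points of $\mathcal D$ and returns a function $\hat f$. If $f\in\mathcal L(\mathcal D,L)$, then with probability at least $9/10$,*

$$|f(x)-\hat f(x)|\le(1+\alpha)\big(d_L(x,X)+\omega/R\big)\qquad\forall x\in\mathcal D. \tag{2.1}$$

### 2.1. Normalization

Let $\Delta=\max_Xf-\min_Xf$, so that $\Delta\le2\omega$. The output will always take values in $[\min_Xf,\max_Xf]$. If $\Delta=0$, if a step below is undefined, or if the budget is exhausted, the procedure returns the constant $\min_Xf$.

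Any function with values in this interval has error at most $d_L(x,X)+\Delta$ at $x$. Hence (2.1) is automatic when $\Delta\le\omega/R$, and we assume from now on that $\omega<R\Delta$.

Define the norms

$$p_0(v):=\frac{\Delta}{4R}\|v\|_\infty,\qquad q(v):=\max\{\|v\|_L,\,p_0(v)\}.$$

The procedure knows $p_0$ but not $q$. Since $\|v\|_L\le\omega\|v\|_\infty$,

$$p_0\le q\le4R^2p_0,\qquad p_0(x-y)\le\frac{\Delta}{2R}\le\frac\omega R\quad(x,y\in\mathcal D). \tag{2.2}$$

We use the parameters

$$\alpha_0:=1+\frac{m(\alpha-1)}{m+1},\qquad\gamma:=\frac{1-\alpha_0/\alpha}{\alpha_0+5}.$$

They satisfy $6<1/\gamma\le12m\alpha\tau$ and

$$\alpha_0(1/\alpha+\gamma)=1-5\gamma. \tag{2.3}$$

### 2.2. Enlarging the Norm

The next lemma converts a violated Lipschitz inequality into a linear functional that can safely be added to the current norm. It uses the familiar device of estimating the gradient of a smoothed function from random differences; see, e.g., [7]. Before smoothing, it locates a scale at which those differences are controlled.

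**Lemma 2.2.** *Suppose we are given a norm $p$ with $p_0\le p\le q$ and points $x,y\in X$ with*

$$f(y)-f(x)>\alpha\,p(y-x)+\Delta/(2R). \tag{2.4}$$

*Let $0<\beta<1/2$. From at most $C(m/\gamma)^4(m+\log R)\log(2m/\beta)$ evaluations we can compute a vector $g$ that, with probability at least $1-C\beta\log R$, satisfies*

$$|g^\top v|\le q(v)\ \ \forall v,\qquad g^\top v_0\ge\alpha_0\ \text{ for some }v_0\text{ with }p(v_0)=1. \tag{2.5}$$

*Proof. Step 1: moving into the interior.* Multiply $x$ and $y$ by $1-s$, where $s=1/(4R^2)$. Each function value changes by at most $s\omega\le\Delta/(4R)$. The new pair therefore has slope

$$\frac{f(y)-f(x)}{p(y-x)}\ge\alpha,$$

and $p(y-x)\le\Delta$ by (2.4). Bisect the segment repeatedly, keeping a half on which $f$ increases at least as much as on the other. The slope does not decrease. After $C\log R$ steps the segment has $p$-length at most $\ell_0:=s\Delta/(4R)$. Since $p\ge p_0$, every point at $p$-distance less than $\ell_0$ from this segment lies in the interior of $\mathcal D$.

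*Step 2: choosing a scale.* By Auerbach's lemma there is a basis $b_1,\dots,b_m$ with $p(b_i)=1$ and $\max_i|t_i|\le p(\sum_it_ib_i)$ for all $t$. For the current pair put

$$\ell=p(y-x),\qquad h=f(y)-f(x),\qquad\sigma=h/\ell,\qquad\rho=\gamma\ell/(2m).$$

Let $\xi=\sum_it_ib_i$, with the $t_i$ independent and uniform on $[-\rho,\rho]$. Then $p(\xi)\le\gamma\ell/2$.

At each endpoint $z\in\{x,y\}$ draw $K=\lceil2(m/\gamma)^4\log(2m/\beta)\rceil$ copies of $\xi$ and test whether

$$|f(z+\xi)-f(z)|>\gamma h. \tag{2.6}$$

If this occurs, replace the pair by $\{z,z+\xi\}$, ordered by increasing value, and repeat Step 2.

Each replacement at least doubles the slope. By (2.2) no slope exceeds $4R^2$, so there are at most $C\log R$ rounds. Each replacement also shortens the pair by a factor of $\gamma/2$ or better. Hence all points used here and in Step 3 are within $p$-distance $\ell_0\sum_{j\ge1}(\gamma/2)^j<\ell_0$ of the segment from Step 1, and they lie in the interior of $\mathcal D$.

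An event of probability greater than $\gamma$ is missed by $K$ trials with probability at most $e^{-\gamma K}\le\beta$. Thus, except with probability $C\beta\log R$, the event (2.6) has probability at most $\gamma$ at both endpoints of the final pair. Assume that this is so.

*Step 3: averaging the gradient.* Let $\tilde f$ be $f$ truncated to the interval $[f(x),f(y)]$. Then $\tilde f\in\mathcal L(\mathcal D,L)$. The function $\phi(u)=\mathbb E\,\tilde f(u+\xi)$ is continuously differentiable near the segment $[x,y]$. By Step 2,

$$\phi(x)\le f(x)+2\gamma h,\qquad\phi(y)\ge f(y)-2\gamma h.$$

The average $\bar g$ of $\nabla\phi$ over the segment therefore satisfies

$$\bar g^\top(y-x)\ge(1-4\gamma)h,\qquad|\bar g^\top v|\le\|v\|_L\quad\forall v.$$

Let $u$ be uniform on the segment, and let $\xi_i^\pm$ be $\xi$ with $t_i$ set to $\pm\rho$. Integrating in $t_i$ gives

$$\bar g^\top b_i=\mathbb E\,\frac{\tilde f(u+\xi_i^+)-\tilde f(u+\xi_i^-)}{2\rho}.$$

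Because of the truncation, the random variable on the right has absolute value at most $h/(2\rho)=m\sigma/\gamma$. By Hoeffding's inequality, the mean of $K$ independent copies is within $\gamma\sigma/m$ of $\bar g^\top b_i$, except with probability $\beta/m$. Define $\hat g$ by letting $\hat g^\top b_i$ be these means. Except with probability $\beta$,

$$|(\hat g-\bar g)^\top v|\le\gamma\sigma\,p(v)\qquad\forall v.$$

In particular $\hat g^\top(y-x)\ge(1-5\gamma)h$.

Set $g=\alpha_0\hat g/((1-5\gamma)\sigma)$ and $v_0=(y-x)/\ell$. Then $g^\top v_0\ge\alpha_0$. Since $\sigma\ge\alpha$, (2.3) gives

$$|g^\top v|\le\frac{\alpha_0}{1-5\gamma}\Big(\frac{\|v\|_L}{\alpha}+\gamma\,p(v)\Big)\le q(v).\qquad\square$$

### 2.3. Convergence

*Proof of Theorem 2.1.* Start with $p=p_0$. While some pair in $X$ satisfies (2.4), apply Lemma 2.2 and replace $p(v)$ by $\max\{p(v),|g^\top v|\}$. As long as (2.5) holds at each update, we retain $p_0\le p\le q$.

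To count the updates, let $G$ be the unit ball of the norm dual to $p$. An update replaces $G$ by $\operatorname{conv}(G,\pm g)$. This body contains $tG+(1-t)g$, where $t=(\alpha_0-1)/(\alpha_0+1)$. The functional $a\mapsto a^\top v_0$ is at most $1$ on $G$ and at least $(1-t)\alpha_0-t=1$ on this smaller copy. The volume of $G$ is therefore multiplied by at least

$$1+t^m\ge1+\tau^{-m}/e.$$

By (2.2) the volume can grow by a factor of at most $(4R^2)^m$ in total. So there are at most $U=Cm\tau^m\log R$ successful updates.

Choose $\beta$ to be a sufficiently small constant multiple of $1/(U\log R)$. Then all updates succeed with probability at least $9/10$. Since $\log(2m/\beta)\le Cm\tau\log R$, the number of evaluations is within the stated budget.

At termination, form the McShane extension

$$x\mapsto\min_{z\in X}\{f(z)+\alpha\,p(x-z)\}$$

and truncate it to $[\min_Xf,\max_Xf]$ to obtain $\hat f$. This function is $\alpha$-Lipschitz for $p$. Since no pair satisfies (2.4), it differs from $f$ on $X$ by at most $\Delta/(2R)\le\omega/R$. If $z\in X$ is nearest to $x$ in $\|\cdot\|_L$, then by (2.2),

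$$|f(x)-\hat f(x)|\le\|x-z\|_L+\omega/R+\alpha\,q(x-z)\le(1+\alpha)\big(d_L(x,X)+\omega/R\big).\qquad\square$$

## 3. Sampling the Faces of the Cube

Uniform sampling is poorly suited to an unknown metric, because a ball of that metric centered near a corner can contain very little of the cube. We show that sampling the lower-dimensional faces compensates for this.

A face $F$ of $\mathcal D$ is specified by a set $S$ of free coordinates and signs $s_i$ for $i\notin S$. We always write $k=|S|$ for its dimension, $\mathbb R^S$ for its direction space, and $\lambda_F$ for its uniform probability measure. There are $3^m$ faces, including $\mathcal D$ and the vertices. For $w>0$ define

$$\mu_w:=\sum_Fw^k\lambda_F.$$

This measure has mass $(2+w)^m$. After normalization its coordinates are independent. Each equals $-1$ or $+1$ with probability $1/(2+w)$ apiece, and is otherwise uniform on $[-1,1]$.

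In proving Theorems 3.1 and 4.2 we may assume that $L$ is invertible. Indeed, choose $L_t$ with $L_t^\top L_t=L^\top L+t^2I$, and let $\epsilon_t=\epsilon+2t\sqrt m$. Then $N_{\epsilon_t}(L_t\mathcal D)\le N_\epsilon(L\mathcal D)$ and $B_{L_t}(x,r)\subset B_L(x,r)$. Our measures and designs depend on neither $L$ nor $\epsilon$, so the general case follows by letting $t\downarrow0$.

For invertible $L$, let $\Pi:\mathbb R^m\to\mathcal D$ be the nearest point map for $\|\cdot\|_L$. This norm is Euclidean, so $\Pi$ does not increase distances. If $\Pi u$ lies in the relative interior $F^\circ$ of a face, then $\Pi u=\pi_Fu$, where $\pi_F$ is the $L$-orthogonal projection onto the affine hull of $F$. Moreover $u-\Pi u$ lies in the normal cone of $F$. See [17] for these facts.

### 3.1. The Mass of a Ball

**Theorem 3.1.** *For every $L$, all $\epsilon,\kappa>0$, and every $x\in\mathcal D$,*

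$$\mu_{1/\kappa}\big(B_L(x,\kappa\epsilon)\big)\ge\frac1{N_\epsilon(L\mathcal D)}.$$

*Proof.* Write $N=N_\epsilon(L\mathcal D)$ and $B=B_L(x,\kappa\epsilon)$. Some ball $B_L(y,\epsilon)$ of an optimal cover contains at least a fraction $1/N$ of the volume of $\mathcal D$. Let $u$ be uniform on the cube $x+\kappa(\mathcal D-y)$. Then $\mathbb P(u\in B)\ge1/N$. Since $\Pi$ fixes $x$ and does not increase distances, $u\in B$ implies $\Pi u\in B$. Hence

$$\frac1N\le\sum_F\mathbb P(\Pi u\in B\cap F^\circ)\le\sum_F\mathbb P(\pi_Fu\in B\cap F).$$

The map $\pi_F$ commutes with translations by vectors in $\mathbb R^S$. Conditionally on the coordinates of $u$ outside $S$, the point $\pi_Fu$ is therefore uniform on a $k$-dimensional cube of side $2\kappa$ in the affine hull of $F$. The face $F$ has side $2$, so

$$\mathbb P(\pi_Fu\in B\cap F)\le\kappa^{-k}\lambda_F(B).$$

Summing over $F$ completes the proof. $\square$

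### 3.2. The Mass on a Single Face

Theorem 3.1 may collect its mass from exponentially many faces. To construct a design without logarithmic loss, we need enough mass on one face, away from the boundary of that face.

Let $L$ be invertible. In this subsection, lengths and volumes refer to the Euclidean norm $\|\cdot\|_L/(\kappa\epsilon)$, whose unit ball we denote by $B$. Put

$$\eta:=\frac1{4m^23^m}.$$

Let $F^\eta$ be the set of points of $F$ at distance at least $\eta$ from the affine hull of each facet of $F$. For a vertex, $F^\eta=F$.

**Lemma 3.2.** *Suppose $N_\epsilon(L\mathcal D)\le N$ and $w>0$, and let $M=2N\big(1+\frac1{w\kappa}\big)^m$. For every $x\in\mathcal D$ there is a face $F$ with*

$$\lambda_F\big(F^\eta\cap(x+B)\big)\ge\frac1{Mw^k}. \tag{3.1}$$

*Proof.* Let $c_F$ be the $(m-k)$-dimensional volume of the intersection of $B$ with the normal cone of $F$. The cube is covered by $N$ translates of $\kappa^{-1}B$. Steiner's formula for polytopes [17, sec. 4.2] therefore gives

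$$\sum_Fw^{-k}\operatorname{vol}_k(F)\,c_F=\operatorname{vol}(w^{-1}\mathcal D+B)\le\frac M2\operatorname{vol}(B). \tag{3.2}$$

If $\Pi u\in F^\circ\setminus F^\eta$, then $u$ is within distance $\eta$ of the hyperplane $\pi_F^{-1}(\operatorname{aff}F')$ for some facet $F'$ of $F$. There are at most $2m3^m$ such hyperplanes. A slab of half-width $\eta$ contains at most a fraction $m\eta$ of a unit ball. Thus these points $u$ make up at most half of $x+B$.

Every other $u\in x+B$ has $\Pi u\in F^\circ\cap F^\eta\cap(x+B)$ for some $F$. Also $u-\Pi u\in B$, since $x\in\mathcal D$. By Fubini's theorem,

$$\frac12\operatorname{vol}(B)\le\sum_F\lambda_F\big(F^\eta\cap(x+B)\big)\operatorname{vol}_k(F)\,c_F.$$

If (3.1) failed for every face, this would contradict (3.2). $\square$

## 4. Design of Computer Experiments

The quality of a design $X\subset\mathcal D$ for a Lipschitz matrix $L$ is measured by its fill distance

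$$\operatorname{fill}_L(X):=\max_{x\in\mathcal D}d_L(x,X).$$

If $N_\epsilon(L\mathcal D)\le N$, then a design of $N$ points tailored to $L$ has fill distance at most $\epsilon$. We give two designs that are chosen without reference to $L$.

### 4.1. A Fixed Design

We use the $\varepsilon$-net theorem [9, 3] in the following form. Given a probability measure, a family of sets of VC dimension at most $d$, and $0<\theta\le1/2$, there are at most $Cd\,\theta^{-1}\log\theta^{-1}$ points of the support that together meet every member of measure at least $\theta$. Its measurability conditions hold for the closed semialgebraic sets used here.

**Theorem 4.1.** *Let $\kappa>0$, $N\ge2$, and $P=(2+1/\kappa)^m$. There is a set $X\subset\mathcal D$ with*

$$|X|\le Cm^2PN\log(PN)$$

*such that $\operatorname{fill}_L(X)\le\kappa\epsilon$ simultaneously for all $L$ and $\epsilon$ with $N_\epsilon(L\mathcal D)\le N$.*

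*Proof.* By Theorem 3.1, each ball $B_L(x,\kappa\epsilon)$ in question has measure at least $1/(PN)$ under the probability measure $\mu_{1/\kappa}/P$. These balls are sublevel sets of quadratic polynomials, so their VC dimension is at most $\binom{m+2}2$. Apply the $\varepsilon$-net theorem. $\square$

Removing the logarithm from Theorem 4.1 would settle a problem in discrete geometry. Suppose that an ellipsoid $B_L(c,\kappa\epsilon)\subset\mathcal D$ has volume at least $C_{m,\kappa}/N$, for a suitable constant $C_{m,\kappa}$. A packing argument gives $N_\epsilon(L\mathcal D)\le N$, so $X$ must meet the ellipsoid. Whether $O(N)$ points can meet all such ellipsoids is the Danzer–Rogers problem [2], which to our knowledge is open.

### 4.2. A Random Design Without the Logarithm

A randomized algorithm only needs its design to work for the matrix at hand. Independent samples would still leave holes that cost a logarithm. Following Rogers [15], we make the sample periodic, so that only one period has to be checked. No fixed period lattice suits every metric, so we draw it from the $SL_k(\mathbb R)$-invariant probability distribution on lattices of a given covolume $V$.

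For $k\ge2$, Siegel's mean value theorem [19] says that such a lattice $\Lambda$ has on average $\operatorname{vol}(K)/V$ nonzero points in a Borel set $K\subset\mathbb R^k$. For a symmetric convex set $K$ it follows that

$$\mathbb P\big(K\text{ contains a nonzero point of }\Lambda\big)\le\operatorname{vol}(K)/V.$$

This inequality also holds for $k=1$ with $\Lambda=V\mathbb Z$. A convex body $A\subset\mathbb R^k$ satisfies $\operatorname{vol}(A-A)\le4^k\operatorname{vol}(A)$ by the Rogers–Shephard inequality [16]. Hence

$$\mathbb P\big(A\to\mathbb R^k/\Lambda\text{ is not injective}\big)\le4^k\operatorname{vol}(A)/V. \tag{4.1}$$

**Theorem 4.2.** *For $\kappa>0$ and $N\ge2$ there is a random set $X\subset\mathcal D$, whose distribution depends only on $m$, $\kappa$, and $N$, with*

$$|X|\le Cm^2\big(\sqrt2+\kappa^{-1/2}\big)^{2m}N.$$

*For each $L$ and $\epsilon$ with $N_\epsilon(L\mathcal D)\le N$, we have $\operatorname{fill}_L(X)\le\kappa\epsilon$ with probability at least $9/10$.*

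*Proof.* It suffices to obtain fill distance $(1+\eta)\kappa\epsilon$, because replacing $\kappa$ by $\kappa/(1+\eta)$ changes the size bound by a factor of at most $(1+\eta)^m\le2$.

*Construction.* Take $w=\sqrt{2/\kappa}$, and let $M$ be as in Lemma 3.2. Let $E$ and $J$ be integers depending only on $m$, to be chosen below.

Consider a face $F$ of dimension $k\ge1$. Normalize Lebesgue measure on $\mathbb R^S$ so that $[-1,1]^S$ has measure one, and put $v=1/(Mw^k)$. Draw a random lattice $\Lambda\subset\mathbb R^S$ of covolume $Ev$. Then draw $EJ$ independent uniform points of the torus $(\operatorname{aff}F)/\Lambda$. Let $X_F$ consist of the points of $F$ in these cosets, so that $\mathbb E|X_F|=J/v$.

The design $X$ consists of the vertices and all the sets $X_F$. Since $(2+w)(1+\frac1{w\kappa})=(\sqrt2+\kappa^{-1/2})^2$,

$$\mathbb E|X|\le2^m+JM(2+w)^m\le3J\big(\sqrt2+\kappa^{-1/2}\big)^{2m}N. \tag{4.2}$$

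Now fix $L$ and $\epsilon$, and measure lengths as in subsection 3.2. Say that $F$ *serves* $x\in\mathcal D$ if (3.1) holds. Every $x$ is served by some face. If that face is a vertex, then it is a design point within distance $1$ of $x$.

Fix a face $F$ of positive dimension that serves some point. We will show that, except with probability $3^{-m}/20$, every point it serves is within distance $1+\eta$ of $X_F$.

*Reduction to finitely many shapes.* Suppose $F$ serves $x$, and let $x'=\pi_Fx$. Let $n_1,\dots,n_{2k}\in\mathbb R^S$ be the outer unit normals of the facets of $F$. With $r=(1-\|x-x'\|^2)^{1/2}$ and suitable numbers $a_i$,

$$F-x'=\{z\in\mathbb R^S:\langle n_i,z\rangle\le a_i+\eta\ \ \forall i\},$$

$$\big(F^\eta\cap(x+B)\big)-x'=\{z\in\mathbb R^S:\|z\|\le r,\ \langle n_i,z\rangle\le a_i\ \ \forall i\}.$$

The second set is nonempty, so $a_i\ge-1$. In its description, replace $a_i$ by $\min\{a_i,1\}$, and then round $r$ and these numbers up to multiples of $\eta/2$. The result is a convex body of measure at least $v$. As $x$ varies, at most $(5/\eta)^{2m+1}$ different bodies arise.

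Inside each of these bodies fix a convex body of measure exactly $v$, and call the resulting family $\mathcal A$. The member $A\in\mathcal A$ associated with $x$ satisfies

$$x'+e+A\subset F\cap\big(x+(1+\eta)B\big)\quad\text{for all }e\in\mathbb R^S\text{ with }\|e\|\le\eta/2. \tag{4.3}$$

*Reduction to finitely many translates.* Let $B_0\subset\mathbb R^S$ be the centered ball of measure $v$. Its radius is at most $1$, because $F$ serves some point. By (4.1), the ball $B_0$ and all members of $\mathcal A$ map injectively to the torus, except with probability

$$(|\mathcal A|+1)\,4^m/E. \tag{4.4}$$

Condition on a lattice for which they do. Choose a maximal family of disjoint translates of $(\eta/4)B_0$ in the torus, and let $Y$ be the set of their centers. Comparing measures gives $|Y|\le E(4/\eta)^m$. By maximality, every point of $\operatorname{aff}F$ is within distance $\eta/2$ of a lift of a point of $Y$.

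Each set $y+A$, with $y\in Y$ and $A\in\mathcal A$, occupies a fraction $1/E$ of the torus. It is missed by all $EJ$ sampled points with probability at most $e^{-J}$. Thus all these sets are hit, except with probability

$$|\mathcal A|\,E\,(4/\eta)^m\,e^{-J}. \tag{4.5}$$

When they are all hit, periodicity and (4.3) place a point of $X_F$ within distance $1+\eta$ of every point served by $F$.

*Choice of parameters.* Since $\log(1/\eta)\le Cm$, we have $|\mathcal A|\le e^{Cm^2}$. We can therefore choose first $E\le e^{Cm^2}$ and then $J\le Cm^2$ so that (4.4) and (4.5) sum to at most $3^{-m}/20$. The failure probability over all faces is then at most $1/20$.

Finally, if $|X|$ exceeds twenty times the bound (4.2), replace $X$ by a single point. By Markov's inequality this adds at most $1/20$ to the failure probability. $\square$

## 5. Information Based Complexity

We now prove (1.1)–(1.4). In each upper bound, $f\in\mathcal L(\mathcal D,L)$ and $N_\epsilon(L\mathcal D)\le N$, so that $\omega\le N\epsilon$ by (1.5). The matrix $L$ and the number $\epsilon$ appear only in the analysis.

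### 5.1. Approximation Complexity

The algorithm evaluates $f$ on a design from section 4 and then applies Theorem 2.1.

**Theorem 5.1.** *Let $\kappa\ge1$. For every $N\ge2$,*

$$n_{\rm app}(N,\kappa)\le(2m)^C\big(\sqrt2+\sqrt{5/\kappa}\big)^{2m}N.$$

*For $N\ge N_0$ we also have $n_{\rm app}(N,\kappa)\le Cm^2(2+2/\kappa)^mN\log N$.*

*Proof.* Use Theorem 4.2 with $\kappa/5$ in place of $\kappa$, and Theorem 2.1 with $\alpha=3$ and $R=20N$. With probability at least $4/5$ the error is at most

$$4\Big(\frac{\kappa\epsilon}5+\frac\epsilon{20}\Big)\le\kappa\epsilon.$$

Here $\tau=2$, so the additional evaluations number at most $(2m)^C2^m\log^3(20N)$. This is absorbed in the first bound.

For the second bound, use Theorem 4.1 with $\kappa'=\kappa m/(2m+2)$, and Theorem 2.1 with $\alpha=1+1/m$ and $R=12mN$. With probability at least $9/10$ the error is at most

$$\Big(2+\frac1m\Big)\Big(\kappa'\epsilon+\frac\epsilon{12m}\Big)\le\frac{2m+1}{2m+2}\,\kappa\epsilon+\frac\epsilon{4m}\le\kappa\epsilon.$$

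Since $(2+1/\kappa')^m\le e\,(2+2/\kappa)^m$, the design has the required size when $N\ge N_0$. The additional evaluations number at most $(2m)^{Cm}\log^3N$. This is at most $N$ if the constant in $N_0$ is large enough. $\square$

### 5.2. Optimization Complexity

Optimization only requires a sample near one maximizer, so independent points suffice.

**Theorem 5.2.** *For all $\kappa\ge1$ and $N\ge2$, we have $n_{\rm opt}(N,\kappa)\le2(2+1/\kappa)^mN$.*

*Proof.* Let $P=(2+1/\kappa)^m$. Draw $\lfloor2PN\rfloor$ independent points from $\mu_{1/\kappa}/P$ and return the one with the largest value. Let $x^\star$ be a maximizer of $f$. By Theorem 3.1, each point lies in $B_L(x^\star,\kappa\epsilon)$ with probability at least $1/(PN)$. All of them miss this ball with probability at most $e^{-3/2}<1/3$. $\square$

### 5.3. A Matching Lower Bound

We show that an algorithm must search every face at full resolution. The hard matrices resolve the free coordinates of one face finely. One further row singles out the face, at only polynomial cost in the covering number. Averaging over hidden bumps is the standard route to randomized lower bounds; see [14].

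**Theorem 5.3.** *For $\kappa\ge1$ and $N\ge N_0$,*

$$\min\{n_{\rm opt}(N,\kappa),\,n_{\rm app}(N,\kappa)\}\ge\frac{(2+1/\kappa)^m}{C\kappa^2m^4}\,N.$$

*This remains true if each evaluation also returns all derivatives of $f$ that exist at the point.*

*Proof. The matrices.* Take $\epsilon=1$, and set

$$h=(1+1/m)\kappa,\qquad\delta=1/(4m),\qquad\Gamma=C_0\kappa m^4,$$

where $C_0$ is a large absolute constant. Let $V_k$ be the volume of the Euclidean unit ball in $\mathbb R^k$. For $1\le k\le m$ define $r_k$ by

$$V_kr_k^k=2^k\Gamma/N.$$

We choose $N_0\ge\Gamma(9\kappa m^{3/2})^m$. Since $V_k\ge(2/\sqrt k)^k$, we have $r_k\le\sqrt m\,(\Gamma/N)^{1/m}$, and hence $hr_k<\delta$.

For a face $F$ of dimension $k\ge1$, with free set $S$ and signs $s_i$, choose $L_F$ such that

$$\|v\|_{L_F}^2=\frac1{r_k^2}\sum_{i\in S}v_i^2+\frac{h^2}{\delta^2}\Big(\sum_{i\notin S}s_iv_i\Big)^2.$$

The set $L_F\mathcal D$ is isometric to $[-1/r_k,1/r_k]^k\times I$, where $I$ is an interval of length at most $16\kappa m^2$.

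Cover $I$ by at most $C\kappa m^{5/2}$ intervals of half-length $(m+1)^{-1/2}$. By Rogers' theorem [15], $\mathbb R^k$ has a periodic covering by balls of radius $\rho=(m/(m+1))^{1/2}$ with density at most $Cm\log(2m)$. Averaging over translates of this covering shows that the cube $[-1/r_k,1/r_k]^k$ is covered by at most

$$Cm\log(2m)\,\frac{(2/r_k+2)^k}{V_k\rho^k}\le Cm\log(2m)\,\frac N\Gamma$$

of these balls. Here we used $(1+r_k)^k\le e^{1/4}$ and $\rho^{-k}\le e^{1/2}$.

Each product of one of these balls with one of the intervals lies in a unit ball. Projecting the centers onto the convex set $L_F\mathcal D$ preserves the covering. Hence $N_1(L_F\mathcal D)\le N$ if $C_0$ is large enough.

*The functions.* For $c\in F$ with $|c_i|\le1-2\delta$ for all $i\in S$, let

$$f_{F,c}(x)=\max\{0,\,h-\|x-c\|_{L_F}\}.$$

Both $f_{F,c}$ and $-f_{F,c}$ belong to $\mathcal F_N$. Every point $x$ of the closed set $K_{F,c}=\mathcal D\cap B_{L_F}(c,h)$ satisfies

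$$|x_i|<1-\delta\quad(i\in S),\qquad\sum_{i\notin S}(1-s_ix_i)\le\delta.$$

The terms of the sum are nonnegative, so $s_ix_i\ge1-\delta$ for all $i\notin S$. Thus $x$ determines $F$, and sets belonging to different faces are disjoint.

Choose a face of positive dimension with probability $\kappa^{-k}/Z$, where

$$Z=(2+1/\kappa)^m-2^m\ge\frac{(2+1/\kappa)^m}{3\kappa}.$$

Then choose $c$ uniformly among the permitted points of that face. For any fixed $x\in\mathcal D$, at most one face is relevant, so

$$\mathbb P(x\in K_{F,c})\le\max_{1\le k\le m}\frac{\kappa^{-k}}Z\cdot\frac{V_k(hr_k)^k}{(2-4\delta)^k}\le\frac{2e\,\Gamma}{ZN}=:\theta.$$

Enlarging the constant in $N_0$ if necessary, we have $\theta\le1/3$.

*The algorithms.* Fix the random choices of an algorithm that uses at most $n$ evaluations, and run it on the zero function. Unless one of its points lies in $K_{F,c}$, it receives the same answers on $\pm f_{F,c}$, derivatives included, and returns the same output.

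For optimization, $\max f_{F,c}=h>\kappa$, so a successful output must lie in $K_{F,c}$. The success probability on the random function $f_{F,c}$ is therefore at most $(n+1)\theta$.

For approximation, give $f_{F,c}$ an independent random sign. No function is within $\kappa$ of both $f_{F,c}$ and $-f_{F,c}$. The success probability is therefore at most $1/2+n\theta/2$.

Averaging over the random choices of the algorithm preserves both bounds. In either case, success probability $2/3$ requires $n\ge1/(3\theta)$, which is the stated bound. $\square$

A design with fill distance at most $\kappa\epsilon$ solves the optimization problem. Theorem 5.3 therefore also shows that, for $N\ge N_0$ and fixed $\kappa\ge1$, the size in Theorem 4.1 is optimal up to a polynomial in $m$ and a factor $\log N$.

### 5.4. Integration Complexity

The bumps in the last proof contribute almost nothing to an integral. For integration we can ignore the faces and use $\hat f$ as a control variate, a classical device described in [14].

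**Theorem 5.4.** *For every $N\ge2$, we have $n_{\rm int}(N)\le CmN+(2m)^C\log^3N$.*

*Proof.* Let $X$ consist of $n$ independent uniform points of $\mathcal D$, and let $u$ be one more such point. We first bound $\mathbb E\,d_L(u,X)^2$.

For $\epsilon\le t\le\omega$, take a maximal subset of $L\mathcal D$ with pairwise distances greater than $4t$, and let $M_t$ be its size. Since $L\mathcal D$ is convex with diameter $2\omega$, each of these points is an endpoint of a segment of length $t$ in $L\mathcal D$. No $\epsilon$-ball meets two of the segments, so $M_tt\le2\epsilon N$.

The Voronoi cells of these points partition $\mathcal D$ into $M_t$ sets of $L$-diameter at most $8t$. If their probabilities are $\theta_j$, then

$$\mathbb P\big(d_L(u,X)>8t\big)\le\sum_j\theta_j(1-\theta_j)^n\le\frac{M_t}n\le\frac{2\epsilon N}{tn}.$$

Since $d_L(u,X)\le2\omega$ and $\omega\le N\epsilon$, integrating this tail bound gives

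$$\mathbb E\,d_L(u,X)^2\le C\epsilon^2(1+N^2/n).$$

Apply Theorem 2.1 with $\alpha=2m+1$ and $R=N$. Here $\tau^m=(1+1/m)^m\le e$, so this takes at most $(2m)^C\log^3N$ evaluations. On an event $\mathcal E$ of probability at least $9/10$,

$$|f(x)-\hat f(x)|\le(2m+2)\big(d_L(x,X)+\epsilon\big)\qquad\forall x\in\mathcal D.$$

Return the mean of $\hat f$ over $\mathcal D$ plus the average of $f-\hat f$ at $n$ new independent uniform points. The error of this estimate satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\text{error}^2\big]\le Cm^2\epsilon^2\Big(\frac1n+\frac{N^2}{n^2}\Big).$$

For $n=C(mN+m^2)$ with $C$ large, this is at most $\epsilon^2/5$. By Markov's inequality the error exceeds $\epsilon$ with probability at most $1/10+1/5<1/3$. $\square$

## 6. Discussion

On the cube, the convergence rates promised by a Lipschitz matrix can be attained without knowing the matrix. For optimization the sampling overhead is $3^m$ up to polynomial factors, and its base falls toward $2$ as the accuracy requirement is relaxed. The lower bound locates this cost at the boundary, where the variation of the function can be confined to any one face. Learning the metric itself takes only polylogarithmically many evaluations in fixed dimension.

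The shape of the domain matters. On the Euclidean ball, ridge functions supported on disjoint caps, as in [8, 13], force order $\epsilon^{-(m-1)/2}$ evaluations, although their covering numbers are of order $1/\epsilon$. For $m\ge4$ no overhead independent of $\epsilon$ is possible there.

Our results have three limitations. First, we have not determined the exact base for uniform approximation. At equal accuracy it lies between $3$ and $4$ if a factor $\log N$ is allowed, and our bound without the logarithm has a larger base. Second, Theorem 2.1 uses exact function values at closely spaced points, so it does not cover the noisy $\epsilon$-Lipschitz classes of [10]. The designs are unaffected by noise, and the optimization error grows by at most twice a uniform bound on the noise. Third, we have counted only function evaluations, not arithmetic operations.

## References

[1] B. Adcock and A. Gupta, *Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples*, arXiv:2604.07660, 2026.

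[2] F. Adiceam, *Around the Danzer problem and the construction of dense forests*, arXiv:2010.06756, 2020.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, 36 (1989), pp. 929–965.

[4] C. Cartis, E. Massart, and A. Otemissov, *Constrained global optimization of functions with low effective dimensionality using multiple random embeddings*, arXiv:2009.10446, 2020.

[5] A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian, and D. Picard, *Capturing ridge functions in high dimensions from point queries*, Constr. Approx., 35 (2012), pp. 225–243.

[6] B. Doerr and S. Mayer, *The recovery of ridge functions on the hypercube suffers from the curse of dimensionality*, arXiv:1903.10223, 2019.

[7] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, in Proc. ACM–SIAM Symposium on Discrete Algorithms, 2005, pp. 385–394.

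[8] M. Fornasier, K. Schnass, and J. Vybíral, *Learning functions of few arbitrary linear parameters in high dimensions*, Found. Comput. Math., 12 (2012), pp. 229–262.

[9] D. Haussler and E. Welzl, *$\varepsilon$-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), pp. 127–151.

[10] J. M. Hokanson and P. G. Constantine, *The Lipschitz matrix: a tool for parameter space dimension reduction*, arXiv:1906.00105, 2019; revised as *A Lipschitz matrix for parameter reduction in computational science*. Section numbers refer to the original version.

[11] V. R. Joseph, E. Gul, and S. Ba, *Maximum projection designs for computer experiments*, Biometrika, 102 (2015), pp. 371–380.

[12] I. Kuzborskij and N. Cesa-Bianchi, *Nonparametric online regression while learning the metric*, arXiv:1705.07853, 2017.

[13] S. Mayer, T. Ullrich, and J. Vybíral, *Entropy and sampling numbers of classes of ridge functions*, Constr. Approx., 42 (2015), pp. 231–264.

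[14] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

[15] C. A. Rogers, *A note on coverings*, Mathematika, 4 (1957), pp. 1–6.

[16] C. A. Rogers and G. C. Shephard, *The difference body of a convex body*, Arch. Math., 8 (1957), pp. 220–233.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[18] N. Serdyukova, *Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation*, arXiv:2610.19208, 2026.

[19] C. L. Siegel, *A mean value theorem in geometry of numbers*, Ann. of Math., 46 (1945), pp. 340–347.

[20] V. N. Temlyakov, *On universal sampling recovery in the uniform norm*, arXiv:2307.04017, 2023.

[21] H. Tyagi and V. Cevher, *Learning non-parametric basis independent models from point queries via low-rank methods*, arXiv:1310.1826, 2013.
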